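# COMBINED PRICING AND INVENTORY CONTROL WITH ORDER LEADTIMES: SIMPLE STRATEGIES WITH LEADTIME-INDEPENDENT GUARANTEES

Claude

*Autonomous unpublished manuscript*

We study a single item, periodic review system in which a firm sets prices and places orders, stockouts are backlogged, costs are linear, and orders arrive after $L$ periods. The *loss* of a strategy is the shortfall of its profit from the deterministic optimum. We give simple strategies whose loss exceeds the minimum by a factor that is bounded independently of $L$. With a linear demand function, normal errors, and unrestricted prices and orders, a closed form linear rule comes within 1.6% of the minimum long-run average loss when the holding and backlogging cost rates are equal, and within 12.7% when their ratio is 1:9. For the nonstationary finite horizon version of this model, we determine the exact worst case ratio of the corresponding rule. In the limit of small inventory cost rates, the long-run guarantees extend, uniformly in $L$, to bounded errors, bounded prices, nonnegative orders, and concave profit functions with a nondegenerate interior maximum. Finally, for any concave revenue function and any stationary nonnegative demand that is affine in its mean, a strategy based on the inventory position alone loses at most $2-1/(L+1)$ times the minimum.

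---

A firm that must wait for its orders can react to a surprise in demand in two ways. It can adjust its next order, and bear the excess or shortage until that order arrives. It can also adjust its price, which works at once but gives up margin. This paper asks how the two instruments should be combined, and how much is gained by combining them.

Federgruen and Heching (1999) showed that a base stock list price policy is optimal when orders arrive instantaneously. In a stationary environment such a policy eventually charges a constant price, so dynamic pricing has no long-run value. A leadtime changes this. It also makes every outstanding order part of the state, and in §6 of their paper they describe the exact problem as intractable except for very short leadtimes. They propose two heuristics based on the inventory position, without performance guarantees.

We measure a strategy by its *loss*: the amount by which its profit falls short of the profit attainable without demand uncertainty. This is the analogue of the operating cost in a standard inventory model. Let $h$ and $b$ be the holding and backlogging cost rates, and let $\beta=b/(h+b)$. All comparisons below are with the best nonanticipating strategy.

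(i) In the *linear-normal* model (linear demand function, normal errors, no restrictions on prices and orders), a closed form rule has an average loss of at most $\rho(\beta)$ times the minimum. Here $\rho(0.5)\le1.016$, $\rho(0.9)\le1.127$ and $\rho(0.99)\le1.54$. The rule absorbs part of each forecast error through the next $L$ prices and reorders the rest. The bound does not depend on the leadtime, the variance or the price sensitivity (Theorem 2).

(ii) In the finite horizon linear-normal model, with seasonal parameters, a common value of $\beta$, and any calendar of opportunities to revise deliveries, we find the exact worst case ratio of the corresponding linear rule. It is approached by two period instances (Theorem 1).

(iii) As $h$ and $b$ decrease to zero in fixed proportion, the bound $\rho(\beta)$ holds, uniformly in $L$, with bounded prices and nonnegative orders. Errors may then be nonnormal and price dependent, provided they are bounded and the deterministic profit has a nondegenerate interior maximum (Theorem 3).

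(iv) In the stationary model of §1, with no distributional assumption beyond a finite mean and no limit taken, a strategy that uses only the inventory position loses at most $2-1/(L+1)$ times the minimum. It is obtained from a one-dimensional dynamic program (Theorem 4).

Result (i) also determines the value of dynamic pricing in the linear-normal model. The minimum loss grows like $\sqrt L$ up to an explicit critical leadtime and stays bounded thereafter. Under a constant price, which both heuristics of Federgruen and Heching charge in the long run, it grows like $\sqrt L$ indefinitely.

Three papers on pricing with leadtimes are closest to ours. Pang et al. (2012) derive monotonicity and sensitivity properties of an optimal policy under additive demand. Bernstein et al. (2016) combine a myopic price with a base stock rule for a weighted inventory position, and evaluate this heuristic numerically. Our linear rule is in the same spirit. Chen et al. (2024) prove that constant orders with dynamic prices become optimal as $L\to\infty$ with all other parameters fixed. We show in §3 that for a given $L$ their loss can be an arbitrarily large multiple of the minimum. To our knowledge, no guarantee valid for all leadtimes was previously available for this problem.

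Such guarantees do exist for related models without pricing; see Levi et al. (2008) for lost sales. For dual sourcing, Hu (2027) proves a tight factor of two for a class of inventory position policies, and a factor of $e/(e-1)$ for the better of two classes. Result (iv) is a pricing counterpart of his factor of two, and has the same form: only the inventory costs are inflated. His proof uses an optimal stopping problem. Ours uses convexity alone, and so accommodates nonlinear revenues, price dependent errors and several items. It builds on the conditioning argument of Xin and Goldberg (2016, 2018).

Linear rules for quadratic costs go back to Holt et al. (1960), and smoothing weights of the type in §3 appear in Graves et al. (1998). Our contribution in (i)–(iii) is the comparison with *all* strategies under piecewise linear inventory costs. The lower bound is an instance of stochastic programming duality (Rockafellar and Wets 1976), which Kuhn et al. (2011) use to bound the error of linear rules instance by instance. We obtain a priori bounds by expanding the dual variables in Hermite polynomials, a device familiar from work on Grothendieck's inequality (Rietz 1974).

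In §1 we specify the model and derive the lower bound. Section 2 treats the finite horizon problem and §3 the average profit criterion. Section 4 gives the distribution-free guarantee. Computation and extensions are discussed in §§5 and 6.

## 1. THE BASIC MODEL

Periods are numbered $t=1,2,\ldots$. Choosing a price is equivalent to choosing the expected demand $d\in[d_{\min},d_{\max}]$, and we write $p(d)$ for the corresponding price. Let

- $d_t$ = expected demand selected for period $t$,
- $q_t$ = order placed at the start of period $t$ and received at the start of period $t+L$, with $q_t\ge0$,
- $D_t$ = demand in period $t$,
- $I_t$ = inventory level at the end of period $t$.

Thus

$$I_t=I_{t-1}+q_{t-L}-D_t. \tag{1}$$

**Assumption 1.** *$D_t=A_td_t+B_t$, where the pairs $(A_t,B_t)$ are i.i.d. and integrable, with $A_t\ge0$, $\mathsf EA_t=1$ and $\mathsf EB_t=0$. Demand is nonnegative at every feasible price.*

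**Assumption 2.** *The expected revenue $d\,p(d)$ is continuous and concave.*

This is the demand specification of Chen and Simchi-Levi (2004). It includes the additive and multiplicative models.

Let $\mathcal F_t$ be generated by $\{(A_s,B_s):s\le t\}$ and an independent randomization. A strategy selects $\mathcal F_{t-1}$-measurable decisions $(q_t,d_t)$. The initial inventory and outstanding orders are deterministic and are chosen with the strategy. Our lower bounds hold for every such choice, and the strategies we propose use only observed demands.

The inventory cost in period $t$ is $G(I_t)$, where $G(I)=hI^++bI^-$ and $h,b>0$. We charge the unit purchase cost $c$ when a unit is demanded. Let $d^\circ$ maximize $d(p(d)-c)$, let $\Pi^\circ$ be the maximum, and put $r(d)=\Pi^\circ-d(p(d)-c)$. The function $r$ is convex and nonnegative. The long-run average profit of a strategy $\pi$ is $\Pi^\circ-\ell(\pi)$, where

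$$\ell(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[r(d_t)+G(I_t)]$$

is its average loss. Let $\ell^*=\inf_\pi\ell(\pi)$. With $v_t=d_t-d^\circ$ and $\xi_t^\circ=(A_t-1)d^\circ+B_t$, we have

$$D_t=d^\circ+A_tv_t+\xi^\circ_t. \tag{2}$$

In the **linear-normal model**, $A_t=1$ and $B_t=\sigma\epsilon_t$, with $\sigma>0$ and independent standard normal $\epsilon_t$. The demand function is linear with slope $-1/k<0$, so that $r(d^\circ+v)=kv^2$. Normal demand can be negative, and in this model we drop all restrictions on the range of $D_t$, $d_t$ and $q_t$. They are restored in §§3.2 and 4.

The first lemma allows $d^\circ$, $r$ and the error distribution to depend on the period. Let $\tau(t)\in\{0,\ldots,t-1\}$ be such that the cumulative supply through period $t$ is $\mathcal F_{\tau(t)}$-measurable. Under (1), $\tau(t)=(t-L-1)^+$. Define

$$r^*(y)=\sup_v\{-yv-r(d^\circ+v)\},$$

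the supremum being over feasible $v$. In the linear-normal model, $r^*(y)=y^2/4k$.

**Lemma 1.** *Let $w_1,\ldots,w_T>0$. Let $a_t\in[-h,b]$ be $\mathcal F_t$-measurable with $\mathsf E[a_t\mid\mathcal F_{\tau(t)}]=0$, and put*

$$Y_s=\sum_{t:\ \tau(t)<s\le t\le T}w_t\,\mathsf E[a_tA_s\mid\mathcal F_{s-1}].$$

*Then every strategy satisfies*

$$\sum_{t=1}^T\mathsf E[r_t(d_t)+w_tG(I_t)]\ge\sum_{t=1}^Tw_t\sum_{s=\tau(t)+1}^t\mathsf E[a_t\xi_s^\circ]-\sum_{s=1}^T\mathsf E\,r_s^*(Y_s). \tag{3}$$

**Proof.** We may assume that the left side is finite, so that $I_t$ and $v_t$ are integrable. The variable $I_t+\sum_{s=\tau(t)+1}^tD_s$ is $\mathcal F_{\tau(t)}$-measurable, so its product with $a_t$ has mean zero. Since $G(I)\ge-aI$ for all $a\in[-h,b]$, (2) gives

$$\mathsf EG(I_t)\ge-\mathsf E[a_tI_t]=\sum_{s=\tau(t)+1}^t\mathsf E[a_t(\xi_s^\circ+A_sv_s)].$$

Multiply by $w_t$ and sum over $t$. As $v_s$ is $\mathcal F_{s-1}$-measurable, the terms containing it add up to $\mathsf E[v_sY_s]$. Finally, $r_s(d_s)+v_sY_s\ge-r_s^*(Y_s)$. □

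Throughout, $Z$ is a standard normal variable, $\phi$ its density, $z$ its $\beta$-quantile, and

$$C=(h+b)\phi(z)=\mathsf EG(z-Z)=\min_y\mathsf EG(y-Z).$$

Let $\Psi$ be the set of measurable functions $\psi:\mathbb R\to[-h,b]$ with $\mathsf E\psi(Z)=0$. Let $\mathrm{He}_0=1$, $\mathrm{He}_1(x)=x$, $\mathrm{He}_2(x)=x^2-1,\ldots$ be the Hermite polynomials, and put $\hat\psi_n=\mathsf E[\psi(Z)\mathrm{He}_n(Z)]/\sqrt{n!}$. Then $\sum_{n\ge1}\hat\psi_n^2=\mathsf E\psi(Z)^2$.

Mehler's formula states that $\mathsf E[\psi(Z')\psi(Z'')]=\sum_{n\ge1}\hat\psi_n^2R^n$ when $Z'$ and $Z''$ are jointly normal, standardized, and have correlation $R$ (see, e.g., Janson 1997). We use it as follows. Let $Z'$ and $Z''$ be linear combinations of the $\epsilon_t$ with unit variance, and let $R$ be the covariance of their $\mathcal F_{s-1}$-measurable parts. Replacing $\epsilon_s,\epsilon_{s+1},\ldots$ in $Z''$ by independent copies shows that

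$$\mathsf E\Big[\mathsf E[\psi(Z')\mid\mathcal F_{s-1}]\ \mathsf E[\psi(Z'')\mid\mathcal F_{s-1}]\Big]=\sum_{n\ge1}\hat\psi_n^2R^n. \tag{4}$$

The function $\psi^\circ(x)=(h+b)\mathbf 1\{x>z\}-h$ belongs to $\Psi$. Since $(\phi\,\mathrm{He}_{n-1})'=-\phi\,\mathrm{He}_n$, its coefficients are

$$\hat\psi_n^\circ=C\,\mathrm{He}_{n-1}(z)/\sqrt{n!}. \tag{5}$$

## 2. THE FINITE HORIZON PROBLEM

Consider the linear-normal model over $T$ periods, with arbitrary parameters $d_t^\circ$ and $\sigma_t,k_t,w_t>0$. The loss is

$$\sum_{t=1}^T\mathsf E[k_tv_t^2+w_tG(I_t)].$$

Cost rates may thus vary over time, but $\beta$ is fixed. The cumulative supply through period $t$, including the initial stock, may be any $\mathcal F_{\tau(t)}$-measurable variable, where $\tau$ is nondecreasing and $0\le\tau(t)<t$. This covers a leadtime, as well as a delivery schedule that can be revised only on given dates.

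A *linear rule* is specified by numbers $g_{ti}$ for $\tau(t)<i\le t$, with $g_{ii}=1$. The number $g_{ti}$ is the fraction of the error of period $i$ that has not been offset through prices by period $t$. Put $\delta_{ti}=g_{t-1,i}-g_{ti}$ for $\tau(t)<i<t$, and

$$\nu_t^2=\sum_ig_{ti}^2\sigma_i^2,\qquad Z_t=\frac1{\nu_t}\sum_ig_{ti}\sigma_i\epsilon_i.$$

Here and below, sums extend over the indices for which their terms are defined.

The rule sets $v_t=-\sum_i\delta_{ti}\sigma_i\epsilon_i$ and schedules supply so that $I_t=\nu_t(z-Z_t)$. This is feasible. For $\tau(t)<i\le t$ the coefficient of $\sigma_i\epsilon_i$ in $\sum_{s\le t}D_s$ equals $g_{ti}$, so the required supply $I_t+\sum_{s\le t}D_s$ does not involve $\epsilon_i$. The loss of the rule is $P+H$, where

$$P=\sum_tk_t\sum_i\delta_{ti}^2\sigma_i^2,\qquad H=C\sum_tw_t\nu_t. \tag{6}$$

The *best linear rule* minimizes $P+H$. Define

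$$\gamma(\lambda)=\sup_{\psi\in\Psi}\left\{(1+\lambda)\frac{\mathsf E[Z\psi(Z)]}{C}-\lambda\frac{\mathsf E\psi(Z)^2}{C^2}\right\},\qquad\rho_0(\beta)=\sup_{0\le\lambda\le1}\frac1{\gamma(\lambda)}.$$

These quantities depend on $h$ and $b$ only through $\beta$. Taking $\psi$ to be a small multiple of $\psi^\circ$ shows that $\rho_0(\beta)$ is finite.

**Theorem 1.** *Consider the finite horizon linear-normal model.*

(a) *The loss of the best linear rule is at most $\rho_0(\beta)$ times the loss of any strategy.*

(b) *For every $\beta$, the constant $\rho_0(\beta)$ cannot be reduced, even when $T=2$.*

**Proof.** (a) The function $P+H$ is strictly convex and coercive in $g$. It is differentiable because $\nu_t\ge\sigma_t>0$. Replacing each $g_{ti}$ by its absolute value does not increase it, so its minimizer is nonnegative. Differentiating with respect to a common shift of $\{g_{ti}:t\ge s\}$ gives

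$$C\sum_{t\ge s}\frac{w_tg_{ti}}{\nu_t}=2k_s\delta_{si},\qquad\tau(s)<i<s. \tag{7}$$

Fix $\psi\in\Psi$ and apply Lemma 1 with $a_t=\psi(Z_t)$, which is independent of $\mathcal F_{\tau(t)}$. Since $1=g_{ti}+\sum_{s=i+1}^t\delta_{si}$, the first term on the right of (3) is

$$\hat\psi_1\sum_{t,i}\frac{w_tg_{ti}\sigma_i^2}{\nu_t}\Big(g_{ti}+\sum_{s=i+1}^t\delta_{si}\Big)=\frac{\hat\psi_1}{C}(H+2P),$$

by (7). To bound the second term, expand $\mathsf EY_s^2$ by (4). Because $g\ge0$, each covariance $R$ that occurs lies in $[0,1]$, so that $R^n\le R$. Hence

$$\mathsf EY_s^2\le\mathsf E\psi(Z)^2\sum_{i<s}\sigma_i^2\Big(\sum_{t\ge s}\frac{w_tg_{ti}}{\nu_t}\Big)^2=\frac{\mathsf E\psi(Z)^2}{C^2}\,4k_s^2\sum_i\delta_{si}^2\sigma_i^2.$$

Every strategy therefore loses at least $(H+2P)\hat\psi_1/C-P\,\mathsf E\psi(Z)^2/C^2$. The supremum of this expression over $\psi$ is $(P+H)\gamma(\lambda)$, with $\lambda=P/(P+H)$.

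(b) We show that the ratio can come arbitrarily close to $1/\gamma(\lambda)$ or exceed it. This is trivial for $\lambda=0$, as $\gamma(0)\ge1$. For $0<\lambda\le1$, take

$$T=2,\quad\tau(1)=\tau(2)=0,\quad w_2=1,\quad\sigma_1=\frac{1+\lambda}C,\quad k_2=\frac{C^2}{4\lambda},$$

and let $w_1$ and $\sigma_2$ decrease to zero. With $x=\sigma_1\delta_{21}$, a linear rule loses at least $k_2x^2+C(\sigma_1-x)\ge C\sigma_1-C^2/4k_2=1$.

Now let $\psi(\epsilon)$ be the projection of $2k_2(\sigma_1\epsilon-S)$ on $[-h,b]$, with $S$ chosen so that $\psi\in\Psi$. Supply $d_1^\circ$ units through period 1 and $d_1^\circ+d_2^\circ+S$ through period 2. Set $v_1=0$ and $v_2=-\psi(\epsilon_1)/2k_2$. In the limit, $I_2=S-\sigma_1\epsilon_1-v_2$. This is positive only if $\psi(\epsilon_1)=-h$, and negative only if $\psi(\epsilon_1)=b$. Thus $G(I_2)=-\psi(\epsilon_1)I_2$, and the loss tends to

$$\sigma_1\mathsf E[Z\psi(Z)]-\frac{\mathsf E\psi(Z)^2}{4k_2}\le\gamma(\lambda).\qquad\square$$

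Numerically, $\rho_0(0.5)\approx1.13$ and $\rho_0(0.9)\approx1.38$. In the worst case, all uncertainty is concentrated in one period. In a stationary system, new errors arrive in every period, and the inequality $R^n\le R$ can be improved considerably.

## 3. THE AVERAGE PROFIT CRITERION

### 3.1. Linear Demand Functions and Normal Errors

Let $\xi_t=D_t-d_t$ be the observed forecast error, with $\xi_t=0$ for $t\le0$. Given weights $g=(g_0,\ldots,g_L)$ with $g_0=1$, put $\delta_j=g_{j-1}-g_j$ and consider the rule

$$d_t=d^\circ-\sum_{j=1}^L\delta_j\xi_{t-j},\qquad q_t=d^\circ+g_L\xi_{t-1}. \tag{8}$$

Start with $I_0=S$ and all outstanding orders equal to $d^\circ$. By (1) and induction, $I_t=S-\sum_{j=0}^Lg_j\xi_{t-j}$. In the linear-normal model take $S=z\sigma\|g\|$, where $\|\cdot\|$ is the Euclidean norm. The average loss is then

$$F(g)=k\sigma^2\|\delta\|^2+C\sigma\|g\|.$$

For $\theta>0$ define

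$$g_j(\theta)=\frac{\cosh\big(\theta(L+\tfrac12-j)\big)}{\cosh\big(\theta(L+\tfrac12)\big)},\qquad\omega=2\sinh\frac\theta2,\qquad\kappa(\theta)=\frac{2k\sigma\omega^2\|g(\theta)\|}{C}. \tag{9}$$

Since $1\le\|g(\theta)\|\le\sqrt{L+1}$, the continuous function $\kappa$ runs from $0$ to $\infty$ with $\theta$. Let $\theta^*$ solve $\kappa(\theta^*)=1$, and let $F^*=F(g(\theta^*))$. Finally, let

$$\Lambda(\beta)=\sum_{n\ge2}\frac{\mathrm{He}_{n-1}(z)^2}{n^2\,n!},$$

and let $\rho=\rho(\beta)>1$ be the root of

$$(\rho-1)\Big(1+\sqrt{1-1/\rho}\Big)=\tfrac{18}{25}\Lambda(\beta). \tag{10}$$

**Theorem 2.** *In the stationary linear-normal model, for all $L\ge0$ and all $k,\sigma,h,b>0$:*

(a) *The weights $g(\theta^*)$ minimize $F$.*

(b) $\ell^*\le F^*\le\rho(\beta)\,\ell^*$.

**Table I. Upper bounds on the constants in Theorem 2**

| $\beta$ | 0.50 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
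| $\Lambda(\beta)$ | 0.025 | 0.107 | 0.235 | 0.419 | 1.19 |
| $\rho(\beta)$ | 1.016 | 1.063 | 1.127 | 1.213 | 1.54 |

The entries are obtained by summing the terms with $n\le10$. The remainder is bounded using $n^2\ge121$ and the identity $\sum_{n\ge1}\mathrm{He}_{n-1}(z)^2/n!=\beta(1-\beta)/\phi(z)^2$, which follows from (5).

The proof of the theorem requires a bound on the tails of the weights.

**Lemma 2.** *Let $g=g(\theta)$ and $Q_i=\sum_{j>i}g_j^2/\|g\|^2$. Then $\sqrt{Q_i}\le(1+5\omega/6)^{-(i+1)}$ for $i=0,\ldots,L$.*

**Proof.** See the Appendix.

**Proof of Theorem 2.** (a) Let $f_m=\cosh(\theta(m+\frac12))$, so that $g_j=f_{L-j}/f_L$. We have $\sum_{m=0}^{M-1}f_m=\sinh(\theta M)/\omega$ and $f_M-f_{M-1}=\omega\sinh(\theta M)$. Therefore

$$\sum_{j=i}^Lg_j=\frac{\delta_i}{\omega^2},\qquad i=1,\ldots,L. \tag{11}$$

As in (7), the first order conditions for the convex function $F$ are $2k\sigma\delta_i=C\sum_{j\ge i}g_j/\|g\|$. By (11), they hold when $\kappa=1$.

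(b) Only the second inequality needs proof. We first derive a lower bound for each $\theta$ and then choose $\theta$.

Suppose that, in Lemma 1, $a_t=0$ for $t\le L$, while for $t>L$ the variable $a_t$ is a fixed function of $(\xi^\circ_{t-L},\ldots,\xi^\circ_t)$ with mean zero. Take $w_t=1$, divide (3) by $T$ and let $T\to\infty$. The $Y_s$ are bounded, so the boundary terms vanish. For any $t>L$ we obtain

$$\ell^*\ge\sum_{j=0}^L\mathsf E[a_t\xi^\circ_{t-j}]-\mathsf E\,r^*(Y),\qquad Y=\sum_{j=0}^L\mathsf E[a_{t+j}A_t\mid\mathcal F_{t-1}]. \tag{12}$$

Fix $\theta$, let $g=g(\theta)$, and choose $a_t=\psi^\circ\big(\sum_jg_j\epsilon_{t-j}/\|g\|\big)$. Put

$$H=C\sigma\|g\|,\qquad u=\frac{\|\delta\|^2}{\omega^2\|g\|^2}.$$

By (11), $\sum_jg_j=\sum_jg_j(g_j+\sum_{i\le j}\delta_i)=\|g\|^2(1+u)$. The first term in (12) thus equals $H(1+u)$.

For the second term, let $R_{ij}=\sum_{m\ge1}g_{i+m}g_{j+m}/\|g\|^2$ for $0\le i,j\le L$, with $g_j=0$ for $j>L$. By (11), $\omega^2\sum_{i,j}R_{ij}=u$. It follows from (4) and (5) that

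$$\mathsf EY^2=\frac{C^2}{\omega^2}(u+\Gamma),\qquad\Gamma=\omega^2\sum_{n\ge2}\frac{\mathrm{He}_{n-1}(z)^2}{n!}\sum_{i,j}R_{ij}^n.$$

Substituting the definition of $\kappa$, we conclude that

$$\ell^*\ge\underline F(\theta):=H\Big(1+u-\frac{u+\Gamma}{2\kappa}\Big),\qquad F(g(\theta))=H\Big(1+\frac{\kappa u}2\Big). \tag{13}$$

If $L=0$, then $u=\Gamma=0$ and the two expressions coincide. Assume $L\ge1$, so that $u>0$.

By the Cauchy–Schwarz inequality, $0\le R_{ij}\le\sqrt{Q_iQ_j}$. By Lemma 2,

$$\sum_iQ_i^{n/2}\le\frac1{(1+5\omega/6)^n-1}\le\frac6{5n\omega}.$$

Hence $\Gamma\le\frac{36}{25}\Lambda$. In view of (10), this means $\rho\Gamma\le2\rho(\rho-1)+2(\rho-1)\sqrt{\rho(\rho-1)}$. Consequently,

$$\big(\rho(1+u)-1\big)^2-\rho u(u+\Gamma)\ge\Big(\rho-1-u\sqrt{\rho(\rho-1)}\Big)^2\ge0. \tag{14}$$

The ratio $(u+\Gamma)/u$ is continuous in $\theta$. Since $R_{ij}^n\le R_{ij}$, it lies between $1$ and $\mathsf E\psi^\circ(Z)^2/C^2$. There is therefore a value $\theta^\circ$ at which

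$$\kappa=\sqrt{\rho(u+\Gamma)/u}. \tag{15}$$

At this value, (13) and (14) give

$$\rho\,\underline F(\theta^\circ)-F(g(\theta^\circ))=H\Big(\rho(1+u)-1-\sqrt{\rho u(u+\Gamma)}\Big)\ge0.$$

Together with part (a), this yields

$$F^*\le F(g(\theta^\circ))\le\rho\,\underline F(\theta^\circ)\le\rho\,\ell^*\le\rho F^*.\qquad\square \tag{16}$$

The theorem identifies the leadtime at which dynamic pricing begins to matter.

**Corollary 1.** *In the stationary linear-normal model, let $L_0=(k\sigma/C)^{2/3}$ and $n=\min(L,\lfloor L_0\rfloor)$. Then*

$$\frac{C\sigma\sqrt{n+1}}{4\rho}\le\ell^*\le F^*\le2C\sigma\sqrt{n+1}.$$

**Proof.** Note that $k\sigma^2=C\sigma L_0^{3/2}$. For the upper bound, take $g_j\equiv1$ if $n=L$, and $g_j=(1-j/(n+1))^+$ otherwise. For the lower bound, consider any $g$. If $g_j\ge\frac12$ for all $j\le n$, then $F(g)\ge\frac12C\sigma\sqrt{n+1}$. Otherwise $n\ge1$ and $\|\delta\|^2\ge1/4n$, so that $F(g)\ge C\sigma(1+\sqrt n/4)$. Now apply Theorem 2. □

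A constant price loses at least $C\sigma\sqrt{L+1}$. A constant order strategy is feasible under every leadtime, so it loses at least $C\sigma\sqrt{L_0}/4\rho$. Neither class has a bounded ratio: the first fails when $L\gg L_0$, and the second when $L\ll L_0$.

For the dress item of Federgruen and Heching, with untruncated normal errors, we have $k=1/3$, $\sigma=54$ and $C\approx0.586$. The critical leadtime $L_0$ is then about ten weeks.

### 3.2. General Demand Functions and Small Inventory Cost Rates

We return to the basic model, with bounded prices and nonnegative orders. Inventory costs per period are often small relative to the margin, and we consider the corresponding limit.

**Assumption 3.** *$A_t$ and $B_t$ are bounded, and $\sigma^2:=\operatorname{Var}\xi_t^\circ>0$. Moreover, $d_{\min}<d^\circ<d_{\max}$, and $r(d^\circ+v)=kv^2+o(v^2)$ as $v\to0$ for some $k>0$.*

Compute $g=g(\theta^*)$ from these values of $k$ and $\sigma$. Fix $\Delta>0$ such that $d^\circ\pm\Delta$ are feasible. The *truncated linear rule* orders as in (8). It limits each adjustment of expected demand to $\Delta$, and carries the unexecuted part $o_t$ forward. With $o_0=0$, it sets

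$$\hat v_t=-\sum_{j=1}^L\delta_j\xi_{t-j},\qquad v_t=\operatorname{median}(-\Delta,\ \hat v_t+o_{t-1},\ \Delta),\qquad o_t=o_{t-1}+\hat v_t-v_t.$$

The initial state is as before, with $S$ a $\beta$-quantile of $\sum_{j=0}^Lg_j\xi^\circ_{j+1}$.

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold, and let $\pi$ be the truncated linear rule.*

(a) *All orders under $\pi$ are nonnegative.*

(b) *If $h$ and $b$ decrease to zero with $\beta$ and the demand model fixed, then*

$$\limsup_{h\to0}\ \sup_{L\ge0}\ \frac{\ell(\pi)}{\ell^*}\le\rho(\beta).$$

**Proof.** See the Appendix.

## 4. A DISTRIBUTION-FREE GUARANTEE

In this section we require only Assumptions 1 and 2. We replace the leadtime by a charge for deviating from a standing order.

Fix a standing order $\mu\ge0$. Let $x_t=I_t+\sum_{j=0}^{L-1}q_{t-j}-L\mu$ be the inventory position at the end of period $t$, less the constant $L\mu$. Then

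$$x_t=x_{t-1}+q_t-D_t. \tag{17}$$

Since $G$ is subadditive,

$$G(I_t)\le G(x_t)+\sum_{j=0}^{L-1}G(\mu-q_{t-j}). \tag{18}$$

The *surrogate model* has the dynamics (17), with no leadtime, and the one period cost

$$r(d_t)+G(x_t)+L\,G(\mu-q_t).$$

Each unit ordered above $\mu$ thus costs $bL$, and each unit below $\mu$ costs $hL$. By (18), the average loss of any strategy is at most its average surrogate cost.

If the sign restriction on orders is ignored, the optimality equation of the surrogate model is

$$\hat\ell_L(\mu)+V(x)=\min_y\{L\,G(x+\mu-y)+J(y)\}, \tag{19}$$

$$J(y)=\min_d\big\{r(d)+\mathsf E\,(G+V)(y-A_1d-B_1)\big\}. \tag{20}$$

**Lemma 3.** (a) *Equations (19)–(20) have a solution in which $V$ is convex, with slopes in $[-bL,hL]$.*

(b) *There are finite levels $\underline y\le\bar y$ such that $y=\operatorname{median}(\underline y,x+\mu,\bar y)$ attains the minimum in (19). The smallest minimizer $d(y)$ in (20) is nondecreasing in $y$.*

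(c) *From any $x_0\le\bar y$, these decisions generate nonnegative orders and have average surrogate cost $\hat\ell_L(\mu)$. No strategy with $\sup_t\mathsf E|x_t|<\infty$ has a lower average surrogate cost.*

(d) *The function $\hat\ell_L(\mu)$ is convex and attains its minimum $\hat\ell_L$ on $[0,\infty)$.*

**Proof.** See the Appendix.

Let $\hat\pi$ be the strategy of Lemma 3 for a minimizing $\mu$. It places the standing order, except that it keeps the position after ordering between two base stock levels. The higher this position, the lower the price. The ordering structure is familiar from supply contracts with a committed volume (Henig et al. 1997). For $L=0$ the two levels coincide, and $\hat\pi$ is a base stock list price policy.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

(a) *For every $L\ge0$,*

$$\ell^*\le\ell(\hat\pi)\le\hat\ell_L\le\Big(2-\frac1{L+1}\Big)\ell^*.$$

*In fact, the average profit of $\hat\pi$ is at least the optimal average profit of the system in which only $h$ and $b$ are multiplied by $2-1/(L+1)$.*

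(b) *If $\ell^*$ remains bounded as $L\to\infty$, then $\ell(\hat\pi)-\ell^*\to0$.*

**Proof.** Let $K=L+1$, and consider any strategy with finite loss in the system with leadtime $L$. We show that for every integer $L'\ge0$,

$$\hat\ell_{L'}\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E\Big[r(d_t)+\Big(1+\frac{L'}K\Big)G(I_t)\Big]. \tag{21}$$

Write $\eta_s=(A_s,B_s)$ and fix $t\ge0$. For $n=1,\ldots,K$ define

$$\begin{aligned}\iota_n(\eta_{t+1},\ldots,\eta_{t+n})&=\mathsf E[I_{t+n}\mid\eta_{t+1},\ldots,\eta_{t+n}],\\ e_n(\eta_{t+1},\ldots,\eta_{t+n-1})&=\mathsf E[d_{t+n}\mid\eta_{t+1},\ldots,\eta_{t+n-1}].\end{aligned}$$

Let $\iota_0=\mathsf EI_t$ and $m_n=\mathsf Eq_{t+n-L}$. For $n\le K$, the order $q_{t+n-L}$ is $\mathcal F_t$-measurable, and hence independent of $\eta_{t+1},\eta_{t+2},\ldots$. Taking conditional expectations in (1) therefore gives

$$\iota_n=\iota_{n-1}+m_n-(A_{t+n}e_n+B_{t+n}).$$

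This describes a $K$ period system with a deterministic initial inventory and deterministic deliveries.

We start a fresh copy of this system in every period and average the $K$ copies in progress. On a two-sided i.i.d. sequence $\{\eta_s\}$, put

$$I_s^n=\iota_n(\eta_{s-n+1},\ldots,\eta_s),\qquad d_s^n=e_n(\eta_{s-n+1},\ldots,\eta_{s-1}),$$

so that $I^0_s=\iota_0$ and

$$I_s^n=I_{s-1}^{n-1}+m_n-(A_sd_s^n+B_s). \tag{22}$$

Define

$$\tilde x_s=\frac1K\sum_{n=1}^KI_s^n,\qquad\tilde d_s=\frac1K\sum_{n=1}^Kd_s^n,\qquad\mu=\frac1K\Big(\iota_0+\sum_{n=1}^Km_n\Big),\qquad\tilde q_s=\mu-\frac{I_{s-1}^K}K.$$

Averaging (22) over $n$ gives $\tilde x_s=\tilde x_{s-1}+\tilde q_s-(A_s\tilde d_s+B_s)$. The decisions $\tilde q_s$ and $\tilde d_s$ depend only on earlier errors, and $\tilde d_s$ is feasible. By (22), $I^K_{s-1}$ equals $K\mu$ less a sum of $K$ nonnegative demands, so $\tilde q_s\ge0$. We have thus constructed a stationary, integrable process for the surrogate model.

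The function $G$ is positively homogeneous, so $G(\mu-\tilde q_s)=G(I^K_{s-1})/K$. By Jensen's inequality, the expected cost per period in the surrogate model with parameter $L'$ is at most

$$\frac1K\sum_{n=1}^K\mathsf E[r(d_{t+n})+G(I_{t+n})]+\frac{L'}K\,\mathsf EG(I_{t+K}). \tag{23}$$

If $\mu<0$, changing the standing order to zero only lowers this cost, because $\tilde q_s\ge0$. By Lemma 3(c), $\hat\ell_{L'}$ is at most (23) for every $t$. Averaging over $t$ proves (21).

(a) Take $L'=L$ in (21), and use (18) and Lemma 3(c).

(b) Write $\ell^*_L$ for $\ell^*$. By (21), $\hat\ell_{L'}\le(1+L'/K)\,\ell^*_L$. Letting $L\to\infty$ and then $L'\to\infty$ gives $\limsup\hat\ell_L\le\liminf\ell_L^*$. Since $\ell_L^*\le\ell(\hat\pi)\le\hat\ell_L$, all three sequences have the same finite limit. □

The condition in part (b) holds whenever some constant order strategy has a finite loss. Thus $\hat\pi$ is optimal at $L=0$, within a factor of two at every $L$, and, under this condition, asymptotically optimal in the regime of Chen et al. (2024).

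## 5. COMPUTATIONAL METHODS

The rules of §3 require only the solution of the scalar equation $\kappa(\theta)=1$ and one quantile. In the linear-normal model, $\underline F(\theta)$ is a lower bound on $\ell^*$ for every $\theta$. A search over $\theta$ therefore gives an instance-specific guarantee at least as good as that of Theorem 2.

The best linear rule of §2 is found by minimizing the smooth convex function $P+H$ in (6). Under a leadtime $L$, this problem has at most $TL$ variables.

The strategy $\hat\pi$ is found by minimizing the convex function $\hat\ell_L(\mu)$ of one variable. Each evaluation is a dynamic program with a one-dimensional state, in which $L$ appears only as a cost coefficient.

## 6. EXTENSIONS

The comparison in Theorem 4 does not use the fact that the inventory is a scalar. Consider $N$ items or stores with a common leadtime. Let the pricing decision $d$ range over a compact convex set, and let $r$ be continuous, convex and nonnegative. Let the demand vector be $A_td+B_t\ge0$, where the pairs $(A_t,B_t)$ of a matrix and a vector are i.i.d. and integrable. Let $G$ be the sum of the items' linear holding and backlogging costs. This covers cross-price effects, correlated errors, and a chain of separately supplied stores that charges one price.

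Define $\hat\ell_L$ as the infimum of the average surrogate cost over vectors $\mu\ge0$ and strategies with nonnegative orders. Inequality (18) and the construction leading to (23) apply componentwise. Hence

$$\ell^*\le\hat\ell_L\le\Big(2-\frac1{L+1}\Big)\ell^*.$$

The surrogate state has dimension $N$, whatever the leadtime.

Several questions remain open. We have not identified an optimal strategy, and we do not claim that the constants in Theorems 2–4 are the best possible. The guarantees for linear rules weaken at very high service levels, as Table I shows. Lost sales, fixed ordering costs and random leadtimes are not covered.

## APPENDIX

**Proof of Lemma 2.** Let $N_M=\sum_{m=0}^{M-1}f_m^2$, so that $Q_i=N_{L-i}/N_{L+1}$. It suffices to show that $N_{M+1}\ge(1+5\omega/6)^2N_M$ for $M\ge1$. Equivalently,

$$f_M^2\ge\frac{5\omega}3\Big(1+\frac{5\omega}{12}\Big)N_M. \tag{24}$$

*Case I: $\omega\ge1$.* Since $\cosh$ is log-convex, $f_m/f_{m-1}\ge f_1/f_0=1+\omega^2$. Summing a geometric series gives $f_M^2\ge\big((1+\omega^2)^2-1\big)N_M$, which implies (24).

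*Case II: $\omega<1$.* Here $\theta<1$. Let $U(x)=\int_0^x\cosh^2y\,dy$. Then

$$\frac{2U(x)}{U'(x)}=\frac x{\cosh^2x}+\tanh x.$$

The derivative of the right side is $2(1-x\tanh x)/\cosh^2x$. Its maximum over $x\ge0$ is therefore attained at the root $x_0$ of $x\tanh x=1$, where its value is $x_0$. Since $e^{2.4}>11$, we have $\tanh(6/5)>5/6$, and so $x_0<6/5$. Thus $U'\ge\frac53U$. By the convexity of $\cosh^2$,

$$\theta N_M\le U(\theta M)\le e^{-5\theta/6}\,U\big(\theta(M+\tfrac12)\big)\le\tfrac35e^{-5\theta/6}f_M^2.$$

Now (24) follows from $1+5\omega/12\le1+\sinh(\theta/2)\le e^{\theta/2}$ and $\omega\le\theta\cosh(\theta/2)\le\theta e^{\theta^2/8}\le\theta e^{\theta/3}$. □

**Proof of Theorem 3.** (a) Let $m=d^\circ(1-g_L)/g_L$. We claim that $v_t\le m$ for all $t$. This is clear if $\Delta\le m$. If $\Delta>m$, we show by induction that $v_t\le m$ and $o_t\le0$. Demand is nonnegative, so the induction hypothesis gives $-\xi_s\le d^\circ+m=d^\circ/g_L$ for $s<t$. The $\delta_j$ are nonnegative and sum to $1-g_L$, so $\hat v_t+o_{t-1}\le m<\Delta$. Hence $v_t=\max(\hat v_t+o_{t-1},-\Delta)\le m$ and $o_t\le0$.

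The claim implies $\xi_{t-1}\ge-d^\circ/g_L$, and so $q_t\ge0$.

(b) Consider any sequence of instances with $h\to0$. By passing to a subsequence, we may assume that $L$ is constant or that $L\to\infty$. For $L=0$ the rule is an optimal base stock list price policy up to the error bounded in Step 2; in that case $\delta$ is empty and the bound (25) below is immediate. Assumption 3 and convexity imply $r(d^\circ+v)\ge k_0v^2$ for some $k_0>0$ and all feasible $v$.

The quantities $F$, $F^*$ and $\underline F$ continue to denote those of the linear-normal model with the same $k$, $\sigma$, $h$, $b$ and $L$. By Corollary 1, $F^*\to0$, and hence $\|\delta\|\to0$. Let

$$W(g)=\min_S\mathsf EG\Big(S-\sum_{j=0}^Lg_j\xi^\circ_{j+1}\Big).$$

All estimates below are uniform in $t$.

*Step 1: An upper bound.* We show that

$$\ell(\pi)\le(1+o(1))k\sigma^2\|\delta\|^2+W(g)+o(h\|g\|). \tag{25}$$

The $\xi_t$ are martingale differences, bounded in absolute value by a constant $M$. By the Azuma–Hoeffding inequality,

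$$\mathsf E\exp\Big(\sum_s\alpha_s\xi_s\Big)\le\exp\big(M^2\|\alpha\|^2/2\big) \tag{26}$$

for all constants $\alpha_s$. Also $|\hat v_t|\le M$ and $|o_t|\le(|o_{t-1}|+|\hat v_t|-\Delta)^+$. Let $E_n$ be the event $\{\sum_{j=0}^{n-1}|\hat v_{t-j}|>n\Delta\}$. Iterating the last inequality gives $|o_t|\le\sum_{n\ge1}nM\mathbf 1_{E_n}$.

We bound $\Pr(E_n)$ in two ways. First, by (26) and a union bound,

$$\Pr(E_n)\le2n\exp\Big(-\frac{\Delta^2}{2M^2\|\delta\|^2}\Big).$$

Second, write $(\hat v_{t-j})_{j<n}=\mathbf K\xi$. The matrix $\mathbf K$ has operator norm at most $\sum_j\delta_j\le1$, and its squared entries sum to at most $n\|\delta\|^2$. Let $\zeta$ be an independent standard normal vector. By (26),

$$\mathsf E\exp\frac{\|\mathbf K\xi\|^2}{4M^2}=\mathsf E\exp\frac{\langle\zeta,\mathbf K\xi\rangle}{\sqrt2M}\le\mathsf E\exp\frac{\|\mathbf K^{\top}\zeta\|^2}4\le\exp\frac{n\|\delta\|^2}2.$$

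The last step applies $(1-\lambda/2)^{-1/2}\le e^{\lambda/2}$ to the eigenvalues $\lambda\in[0,1]$ of $\mathbf K\mathbf K^\top$. On $E_n$ we have $\|\mathbf K\xi\|^2>n\Delta^2$. Hence $\Pr(E_n)\le\exp(-n\Delta^2/8M^2)$ once $\|\delta\|$ is small.

Taking the geometric mean of the two bounds gives $\sum_nn\Pr(E_n)=o(\|\delta\|^2)$. Thus $\mathsf E|o_t|$ and $\Pr(o_t\ne0)$ are both $o(\|\delta\|^2)$.

We have $v_t=\hat v_t$ unless $o_{t-1}$ or $o_t$ is nonzero, so $\mathsf Ev_t^2=O(\|\delta\|^2)$. The martingale differences $\xi_t-\xi_t^\circ=(A_t-1)v_t$ therefore tend to zero in mean square. It follows that $\mathsf E\hat v_t^2\le(1+o(1))\sigma^2\|\delta\|^2$. By (26), $\mathsf E\hat v_t^4=O(\|\delta\|^4)$. Assumption 3 now gives $\mathsf Er(d_t)\le(1+o(1))k\sigma^2\|\delta\|^2$.

Finally, $I_t=S-\sum_jg_j\xi_{t-j}+o_t$. For $t>L$, this differs from $S-\sum_jg_j\xi^\circ_{t-j}$ by $o(\|g\|)$ in mean absolute value. This proves (25).

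*Step 2: $L$ constant.* Here $g\to\mathbf 1=(1,\ldots,1)$. From $F(g)\le F(\mathbf 1)$ we get $k\sigma^2\|\delta\|^2=o(h)$. By (25), $\ell(\pi)\le W(\mathbf 1)+o(h)$.

Under any strategy and for $t>L$, the variable $I_t+\sum_{j=0}^L(A_{t-j}v_{t-j}+\xi^\circ_{t-j})$ is $\mathcal F_{t-L-1}$-measurable. Therefore

$$\mathsf EG(I_t)\ge W(\mathbf 1)-O(h)\sum_{j=0}^L\mathsf E|v_{t-j}|.$$

Since $k_0v^2-O(h)|v|\ge-O(h^2)$, we obtain $\ell^*\ge W(\mathbf 1)-O(h^2)$. As $W(\mathbf 1)/h$ is a positive constant, $\ell(\pi)/\ell^*\to1$.

*Step 3: $L\to\infty$.* Now $\|\delta\|\to0$ implies $\|g\|\to\infty$. Since $0\le g_j\le1$, the central limit theorem gives $W(g)=(1+o(1))C\sigma\|g\|$. By (25), $\ell(\pi)\le(1+o(1))F^*$. It remains to show that

$$\ell^*\ge\underline F(\theta^\circ)-o(F^*), \tag{27}$$

because $\underline F(\theta^\circ)\ge F^*/\rho$ by (16).

From here on, $g$, $H$, $u$, $\Gamma$ and $\kappa$ are evaluated at $\theta=\theta^\circ$. By (16), $F(g)\le\rho F^*\to0$, so again $\|g\|\to\infty$. By (15), $\kappa\ge1$, and both $H(1+u)$ and $H(u+\Gamma)/2\kappa=H\kappa u/2\rho$ are $O(F^*)$.

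From (9), $e^{-\theta j}\le g_j\le2e^{-\theta j}$. Hence $\theta\to0$. With $n=\min(L+1,1/\theta)$, the quantity $\|g\|^2$ is of exact order $n$, and

$$\sum_jg_j=O(n),\qquad\sqrt{Q_j}=O(e^{-j/n}).$$

Moreover, $\kappa\ge1$ and $\omega n=O(1)$ imply $hn^2=O(\|g\|)$, so that

$$(hn)^2=O(H)=O(F^*). \tag{28}$$

Fix $\varepsilon\in(0,1)$. By shrinking, smoothing and recentering $\psi^\circ/h$, we obtain a fixed smooth function $\chi$ with bounded derivatives such that

- $\chi$ takes values in a compact subinterval of $(-1,b/h)$,
- $\mathsf E\chi(Z)=0$,
- $\mathsf E(h\chi(Z)-\psi^\circ(Z))^2\le\varepsilon^2h^2$.

Put

$$X_t=\frac1{\sigma\|g\|}\sum_jg_j\xi^\circ_{t-j},\qquad a_t=h\big(\chi(X_t)-\mathsf E\chi(X_t)\big).$$

Since $\mathsf E\chi(X_t)\to0$, eventually $a_t\in[-h,b]$, and (12) applies. Below, the constants in terms written $O(\varepsilon)$ do not depend on $\chi$. Other constants may.

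Consider the first term of (12). A Taylor expansion in $\xi^\circ_{t-j}$ gives

$$\mathsf E[a_t\xi^\circ_{t-j}]=\frac{h\sigma g_j}{\|g\|}\big(\mathsf E\chi'(X_t)+O(1/\|g\|)\big).$$

Also $\mathsf E\chi'(X_t)\to\mathsf E\chi'(Z)=\mathsf E[Z\chi(Z)]\ge C/h-\varepsilon$. The first term is therefore at least $H(1+u)-(O(\varepsilon)+o(1))F^*$.

For the second term, let $Y^{(j)}=\mathsf E[a_{t+j}\mid\mathcal F_{t-1}]$. Deleting the summand that involves $\xi_t^\circ$ from $X_{t+j}$ shows that $\mathsf E[a_{t+j}(A_t-1)\mid\mathcal F_{t-1}]=O(hg_j/\|g\|)$. Hence

$$Y=\sum_jY^{(j)}+O(h\sqrt n).$$

Each $Y^{(j)}$ has mean zero and is a Lipschitz function, with constant $O(h)$, of the $\mathcal F_{t-1}$-measurable part of $X_{t+j}$. That part has $L^4$ norm $O(\sqrt{Q_j})$. Thus $Y^{(j)}$ has $L^4$ norm $O(he^{-j/n})$. By (28), $\mathsf EY^4=O((hn)^4)=o(F^*)$.

As in (4), $\mathsf E[Y^{(i)}Y^{(j)}]$ is the covariance of $h\chi$ evaluated at two weighted sums of independent errors. All weights are at most $1/\|g\|$. By the bivariate central limit theorem, this covariance differs from its value under normal errors by $o(h^2)$, uniformly in $i$ and $j$. Both values are $O(h^2e^{-(i+j)/n})$. Bounding each difference by the geometric mean of these two estimates shows that the differences sum to $o(h^2n^2)$.

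Under normal errors, (4) shows that replacing $h\chi$ by $\psi^\circ$ changes $\sum_jY^{(j)}$ by at most $\varepsilon h\sum_j\sqrt{Q_j}=O(\varepsilon)hn$ in $L^2$ norm. For $\psi^\circ$, the second moment was computed in the proof of Theorem 2. Using (28), we conclude that

$$\frac{\mathsf EY^2}{4k}\le\frac{H(u+\Gamma)}{2\kappa}+(O(\varepsilon)+o(1))F^*.$$

The maximizer in the definition of $r^*(y)$ satisfies $|v|\le|y|/k_0$. Assumption 3 therefore gives $r^*(y)\le(1+\varepsilon)y^2/4k+O(y^4)$. Substituting these bounds in (12) yields $\ell^*\ge\underline F(\theta^\circ)-(O(\varepsilon)+o(1))F^*$. As $\varepsilon$ is arbitrary, (27) follows. □

**Proof of Lemma 3.** (a) Let $\mathcal V$ be the set of convex functions with $V(0)=0$ and slopes in $[-bL,hL]$. The slope condition is equivalent to

$$V(x)-V(x')\le L\,G(x-x')\quad\text{for all }x,x'. \tag{29}$$

The set $\mathcal V$ is convex, and it is compact under locally uniform convergence. For $V\in\mathcal V$, let $\mathcal TV$ denote the right side of (19), and write $D=A_1d+B_1$. By (29),

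$$L\,G(x+\mu-y)+\mathsf EV(y-D)\ge\mathsf EV(x+\mu-D).$$

A pair $(y,d)$ is therefore inferior to $(x+\mu,d)$ whenever $\mathsf EG(y-D)>\mathsf EG(x+\mu-D)$. For each $x$, the minimization can thus be confined to a compact set that does not depend on $V$.

It follows that $\mathcal TV$ is finite and, by dominated convergence, that $\mathcal TV(x)$ is continuous in $V$. The function $\mathcal TV$ is convex, as the partial minimum of a jointly convex function. It satisfies (29) because $G$ is subadditive. Hence $V\mapsto\mathcal TV-\mathcal TV(0)$ is a continuous map of $\mathcal V$ into itself. By the Schauder–Tychonoff theorem it has a fixed point.

(b) Let $m=\lim_{x\to\infty}V(x)/x$. The limiting slope of the convex function $J$ at $+\infty$ is $m+h$, and its limiting slope at $-\infty$ is below $m$. Suppose that $m+h\le hL$, and choose $m'\in(m,m+h)$. Then $J(y)-m'y$ is bounded below, and $L\,G(w)\ge m'w$ for all $w$. By (19), $V(x)-m'x$ is bounded below, which contradicts $m'>m$.

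Thus the limiting slope of $J$ at $+\infty$ exceeds $hL$. By the symmetric argument, its limiting slope at $-\infty$ is below $-bL$. Let $\underline y$ and $\bar y$ be the smallest minimizers of $J(y)+bLy$ and $J(y)-hLy$, respectively. They are finite, $\underline y\le\bar y$, and the median attains the minimum in (19) by convexity.

Since $G+V$ is convex and $A_1\ge0$, the minimand in (20) is submodular in $(y,d)$. Its smallest minimizer is therefore nondecreasing in $y$ (Topkis 1978).

(c) If $x\le\bar y$, the median lies in $[x,\bar y]$, because $\mu\ge0$. The order is thus nonnegative, and the next state is again at most $\bar y$. The positions after ordering are bounded, so $\sup_t\mathsf E|x_t|<\infty$. For arbitrary decisions, (19) gives

$$\hat\ell_L(\mu)+\mathsf EV(x_{t-1})\le\mathsf E[r(d_t)+G(x_t)+L\,G(\mu-q_t)]+\mathsf EV(x_t),$$

with equality for the decisions in (b). Sum over $t$, and use the Lipschitz continuity of $V$.

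(d) Apply part (c) to a convex combination of the optimal processes for two values of $\mu$. This shows that $\hat\ell_L(\cdot)$ is convex. Using the optimal process for one value of $\mu$ at another shows that it is Lipschitz. Under the decisions in (b), the average order is at most $d_{\max}$, so $\hat\ell_L(\mu)\ge hL(\mu-d_{\max})$. The minimum is therefore attained when $L\ge1$. When $L=0$, the function is constant. □

## REFERENCES

Bernstein, F., Y. Li, K. Shang. 2016. A simple heuristic for joint inventory and pricing models with lead time and backorders. *Management Sci.* **62** 2358–2373.

Chen, X., D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the finite horizon case. *Oper. Res.* **52** 887–896.

——, A. L. Stolyar, L. Xin. 2024. Asymptotic optimality of constant-order policies in joint pricing and inventory models. *Math. Oper. Res.* **49** 557–577.

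Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Oper. Res.* **47** 454–475.

Graves, S. C., D. B. Kletter, W. B. Hetzel. 1998. A dynamic model for requirements planning with application to supply chain optimization. *Oper. Res.* **46** S35–S49.

Henig, M., Y. Gerchak, R. Ernst, D. F. Pyke. 1997. An inventory model embedded in designing a supply contract. *Management Sci.* **43** 184–189.

Holt, C. C., F. Modigliani, J. F. Muth, H. A. Simon. 1960. *Planning Production, Inventories, and Work Force*. Prentice-Hall, Englewood Cliffs, NJ.

Hu, M. 2027. An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. Preprint, arXiv:2612.43377.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge, UK.

Kuhn, D., W. Wiesemann, A. Georghiou. 2011. Primal and dual linear decision rules in stochastic and robust optimization. *Math. Programming* **130** 177–209.

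Levi, R., G. Janakiraman, M. Nagarajan. 2008. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* **33** 351–374.

Pang, Z., F. Y. Chen, Y. Feng. 2012. A note on the structure of joint inventory-pricing control with leadtimes. *Oper. Res.* **60** 581–587.

Rietz, R. E. 1974. A proof of the Grothendieck inequality. *Israel J. Math.* **19** 271–276.

Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Study* **6** 170–187.

Topkis, D. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

Xin, L., D. A. Goldberg. 2016. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* **64** 1556–1565.

——, ——. 2018. Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. *Management Sci.* **64** 437–452.
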